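# TOTAL-EFFECT TEST IS NECESSARY AND SUFFICIENT FOR A VALID FIVE-TYPE CLASSIFICATION OF MEDIATION BY UNADJUSTED $F$-TESTS AT CONVENTIONAL LEVELS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Whether a significant total effect should be required before mediation is claimed has long been disputed. Recent work shows that the requirement is superfluous for complementary mediation and can block competitive and indirect-only ("full") mediation, and recommends abolishing it. That work does not assess the probability that the resulting classification makes a false claim. We do so for the Gaussian single-mediator model with ordinary $F$-tests, at levels $\alpha\le .05$ and sample sizes whose critical partial correlation is at most $1/2$ ($n\ge17$ at $\alpha=.05$). This study 1) proves that reporting only when at least two of the indirect, direct and total effects are significant keeps the probability of any false or wrongly signed claim at most $\alpha$, with no multiplicity adjustment; 2) determines all valid monotone rules built on these three tests, and shows that this is the only one that can return all five types and never blocks competitive mediation; 3) finds the sharp asymptotic signal strength needed to establish full mediation without the total-effect test, among all valid procedures that report whenever the direct and total effects are both significant; for equal standardized paths it is $a^2=b^2\sim(\log n)/n$; 4) extends the first result to jointly normal estimators with known nonsingular covariance.

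## 1. Introduction

A mediation analysis usually tests three effects of $X$ on $Y$: the indirect effect $ab$, the direct effect $d$, and the total effect $c=ab+d$. Baron and Kenny (1986) made a significant total effect a precondition for any claim. Jiang et al. (2021) proved that this precondition holds automatically under complementary mediation. Han, Zhang, Zhao and Deng (2023) proved that it can fail under competitive and indirect-only mediation. They concluded that the test should be withdrawn, and challenged its defenders to show that it helps with any type of mediation.

Those results describe which data sets the test blocks. To know whether blocking them is a mistake, one also needs the probability of a false claim with and without the test. This study finds that the test does help, and that indirect-only mediation is one of the two verdicts that need it.

We carry out four tasks, the first three in the Gaussian model under Condition 1 below.

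1. Prove a sharp finite-sample error bound, signs included, for the rule that requires two of the three effects to be significant (Theorem 1).
2. Classify all valid monotone rules that use the unadjusted tests (Theorem 2).
3. Locate the signal strength at which a valid procedure of any form can overrule the total-effect test while keeping the customary verdicts (Theorem 3).
4. Extend the bound to jointly normal estimators (Theorem 4).

## 2. Debate on Total-Effect Test and the Error Rate of the Typology

The model is
$$M=i_M+aX+\varepsilon_M,\qquad Y=i_Y+bM+dX+\varepsilon_Y,$$
with $n$ observations, a fixed nonconstant $X$, and independent errors $\varepsilon_M\sim N(0,\sigma_M^2)$ and $\varepsilon_Y\sim N(0,\sigma_Y^2)$ of unknown variances.

Zhao, Lynch and Chen (2010) sort the outcomes into five types. Mediation is *complementary* or *competitive* when $ab$ and $d$ are both significant, with equal or opposite signs. The outcome is *indirect-only* or *direct-only* when just one of them is significant, and *no-effect* when neither is. Han et al. (2023) identify three positions on adding the test of $c$.

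*1) Complete acceptance.* The test is always required (Baron and Kenny, 1986).

*2) Conditional suspension.* The test may be waived when suppression is suspected (Kenny, Kashy and Bolger, 1998; Shrout and Bolger, 2002).

*3) Complete repeal.* The test is never required (Hayes, 2009; Zhao et al., 2010). One argument for this is its low power relative to the test of $ab$ (Kenny and Judd, 2014).

We treat the choice as a problem in multiple testing. If two of $ab,d,c$ vanish, so does the third, as with the pairwise differences of three means. The closure principle (Marcus, Peritz and Gabriel, 1976) therefore permits three unadjusted tests after one level-$\alpha$ test of $ab=d=0$. Using one of the three comparisons as that first test is a known device (Goeman and Solari, 2022). Closure does not say which other combinations have level $\alpha$, and in general it does not control errors of sign (Shaffer, 1980; Westfall, Bretz and Tobias, 2013).

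The closest earlier result is Theorem 2 of Ristl, Frommlet, Koch and Posch (2016). For three jointly normal standard statistics and $\alpha\le1/2$, at least two exceed the *one-sided* critical value with probability at most $\alpha$. Zhang (2026) proves the related Simes inequality for three two-sided Gaussian tests at level $1/20$. For arbitrary tests, two out of three has only the bound $3\alpha/2$ (Rüger, 1978).

The mediation problem differs in three ways. The tests are two-sided, and the two-out-of-three bound then fails at large levels (Section 7). The statistics come from three regressions with different denominators and degrees of freedom. Finally, the hypothesis $ab=0$ is nonlinear.

Section 3 sets up the geometry. Sections 4 and 5 treat sufficiency and necessity. Section 6 gives the threshold for overruling the test, Section 7 considers other frameworks, and Section 8 concludes. Proofs not given in the text are in the Supplementary Material.

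## 3. A Geometric Perspective on the Error Rate

### 3.1 Tests, Reports and Errors

Write $r_a=r_{XM}$, $r_c=r_{XY}$, $r_b=r_{MY\cdot X}$ and $r_d=r_{XY\cdot M}$ for the sample correlations and partial correlations. Let $t_f$ be the two-sided level-$\alpha$ Student critical value with $f$ degrees of freedom, and put
$$\nu=n-3,\qquad k_1=\frac{t_{\nu+1}}{\sqrt{\nu+1}},\qquad k_2=\frac{t_\nu}{\sqrt\nu},\qquad \rho_j=\frac{k_j}{\sqrt{1+k_j^2}}.$$
The $F$-tests of $a$ and $c$ reject when the absolute correlation exceeds $\rho_1$. Those of $b$ and $d$ reject when it exceeds $\rho_2$. For $j\in\{a,b,c,d\}$, let $s_j$ be the sign of $r_j$ if the test rejects, and $0$ otherwise. As in the LSE-$F$ framework of Han et al. (2023), the indirect effect is significant when both paths are, so $s_{ab}=s_as_b$. Put $s=(s_{ab},s_d,s_c)$.

**Condition 1.** $\alpha\le .05$ and $\rho_2\le1/2$.

This means $n\ge17$ at $\alpha=.05$ and $n\ge27$ at $\alpha=.01$. It is assumed throughout Sections 3–6.

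A *procedure* returns a *report* in $\{-1,0,1\}^3$. A nonzero entry claims the sign of the corresponding effect in $(ab,d,c)$. A zero entry claims nothing, so "indirect-only" does not assert that $d=0$. We distinguish two errors.

- A report has a *sign error* if a claimed effect is zero or has the other sign.
- A report is a *false verdict* if both it and its negative have a sign error. That is, it claims an effect that is zero, or misstates whether two effects agree in sign.

A procedure is *valid* if its probability of a false verdict is at most $\alpha$ at every parameter value. Control of sign errors is a stronger property.

A *gate* $\mathcal G$ is a family of nonempty subsets of $\{ab,d,c\}$ that is closed under taking supersets. It reports $s$ if the set of significant effects belongs to $\mathcal G$, and reports $0$ otherwise. These are the monotone rules of the abstract. The *two-of-three gate* consists of the sets with at least two elements.

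### 3.2 Two Significant Effects Can Force the Third

**Lemma 1.** *We have $\nu\ge14$, $\nu\rho_2^2\ge3$ and $0<k_1^{-2}-k_2^{-2}\le1/3$. In particular, $\rho_1<\rho_2\le k_1<k_2$.*

Call $\xi\in\{-1,0,1\}^3$ *coherent* if, whenever two entries are equal and nonzero, the third is their negative. Checking the possible patterns shows that a coherent triple satisfies
$$\mathbf 1\{\text{at least two entries are nonzero}\}=-\xi_1\xi_2-\xi_1\xi_3-\xi_2\xi_3. \tag{3.1}$$

**Lemma 2.** *The following triples are coherent:*

*(i) $(s_{ab},s_d,-s_c)$;*

*(ii) $(s_a,s_d,-s_c)$, provided $r_{MY}\ge1/2$;*

*(iii) $\xi_j=\operatorname{sign}(v\cdot e_j)\mathbf 1\{|v\cdot e_j|>h\}$, for any vector $v$, any $h\ge0$, and unit vectors $e_1,e_2,e_3$ that have a vanishing linear combination with positive weights.*

One of the three implications in (i) is the theorem of Jiang et al. (2021). Together they confine the question of validity to the case where all effects vanish.

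**Lemma 3.** *(i) The test of a zero effect rejects with probability at most $\alpha$. The test of a nonzero effect rejects with the wrong sign with probability at most $\alpha/2$.*

*(ii) If no effect is zero, the probability that $s$ has at least two nonzero entries and a sign error is at most $\alpha$.*

*(iii) Unless $ab=d=0$, the probability that $s$ is a false verdict is at most $\alpha$.*

### 3.3 Transforming the Data into Arcs on a Circle

Following Jiang et al. (2021), we use the invariance of the tests under scaling and rotation. Center the data vectors, rescale so that $\|X\|=\sigma_M=\sigma_Y=1$, and apply a uniformly random rotation of $\mathbb R^{n-1}$. Let $x,m,y$ be the unit vectors along $X,M,Y$. The joint density of $(x,M,Y)$ is proportional to
$$\exp\{-\tfrac12\|M-ax\|^2-\tfrac12\|Y-bM-dx\|^2\}.$$
We condition in two ways.

*The $X$-view.* Given $(M,Y)$, the vector $x$ has density proportional to $e^{\lambda\cdot x}$ on the sphere, where $\lambda=aM+d(Y-bM)$. Let $v$ be the projection of $x$ on the plane of $m$ and $y$, and let $\theta=\arcsin|r_{MY}|$. The tests of this view are $a,c,d$. Their *axes* are $m$, $y$, and the unit residual of $y$ on $m$.

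*The $Y$-view.* Given $(x,M,\|Y\|)$, the vector $y$ has density proportional to $e^{\lambda\cdot y}$, where $\lambda=\|Y\|(bM+dx)$. Let $v$ be the projection of $y$ on the plane of $x$ and $m$, and let $\theta=\arcsin|r_{XM}|$. The tests of this view are $b,c,d$. Their axes are the unit residual of $m$ on $x$, the vector $x$, and the unit residual of $x$ on $m$.

In either view $0<\theta<\pi/2$ almost surely. Let $P_0$ be the law with $\lambda=0$. The true conditional law of $v$ has density proportional to $e^{\lambda\cdot v}$ with respect to $P_0$. Under $P_0$, each test of the view has level exactly $\alpha$, the direction of $v$ is uniform and independent of $R=\|v\|$, and $P_0(R^2>t)=(1-t)^{\nu/2}$.

A test with axis $e$ rejects when $|v\cdot e|$ exceeds $\rho_1$ (for $a,c$) or $k_2\sqrt{1-R^2}$ (for $b,d$). On the circle of radius $R$, it therefore equals $1$ on an arc centered at $e$ and $-1$ on the opposite arc. The half-widths for the two kinds of test are
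$$u_1=\arccos\min\{1,\rho_1/R\},\qquad u_2=\arccos\min\{1,k_2\sqrt{1-R^2}/R\}.$$

Take two tests $s',s''$ with half-widths $u',u''$ and axes at an angle $\gamma\le\pi/2$. Arcs of equal sign overlap in length at most $(u'+u''-\gamma)_+$. Arcs of opposite sign overlap in length exactly $(u'+u''-\pi+\gamma)_+$. Hence
$$\pi\,E_0(s's''\mid R)\le\int_\gamma^{\pi-\gamma}\mathbf 1\{u'+u''>t\}\,dt, \tag{3.2}$$
with equality if $u'=u''$.

Define
$$S(t)=P_0(2u_2>t)=\{1+k_2^2\sec^2(t/2)\}^{-\nu/2},\qquad S_*=S(\pi/3).$$

**Lemma 4.** *Let $L$ be any of $2u_1$, $u_1+u_2$ and $2u_2$.*

*(i) If $u_2>\pi/6$, then $u_1\le u_2$. If $u_2\le\pi/6$, then $u_1\le\pi/6$.*

*(ii) We have $\int_0^\pi S=\pi\alpha$, and $P_0(L>t)\le S(t)$ for $t\ge\pi/3$. Also $\int_\gamma^\pi P_0(L>t)\,dt\le\int_\gamma^\pi S$ for all $\gamma\in[0,\pi]$.*

*(iii) We have $S(\pi/6)\ge1.45S_*$ and $S(2\pi/3)\le0.06S_*$. For $0\le\gamma\le\pi/6$, $\int_{\pi/2-\gamma}^{\pi/2+\gamma}S\le0.98\,\gamma S_*$.*

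## 4. Total-Effect Test Is Sufficient for Error Control

We bound the probability that the two-of-three gate makes a sign error. Lemma 3(ii) covers the case where no effect is zero. Two cases remain.

### 4.1 All Three Effects Are Zero

In either view, let $T$ be the event that at least two of its three tests reject. Write $\alpha-P_0(T)$ as $\kappa_X(\theta)$ or $\kappa_Y(\theta)$, according to the view. We show that
$$\kappa_X(\theta),\ \kappa_Y(\theta)\ \ge\ \frac{S_*}{50\pi}\min(\theta,\psi),\qquad \psi=\frac\pi2-\theta. \tag{4.1}$$

Replacing $m$ by $-m$ does not change $T$, so we may take the correlation that defines $\theta$ to be positive. Put $\xi=(s_a,s_d,-s_c)$ in the $X$-view and $\xi=(s_b,s_d,-s_c)$ in the $Y$-view. The three signed axes have a vanishing linear combination with positive weights. The three terms on the right of (3.1) are products of tests whose axes make the angles $\theta$, $\psi$ and $\pi/2$. The right angle contributes zero to (3.2).

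*Suppose $\theta\le\pi/6$.* On a circle with $u_2\le\pi/6$, all half-widths are at most $\pi/6$ by Lemma 4(i). The two tests other than $d$ have axis lines at least $\pi/3$ apart, so they cannot both reject. Thus $T$ implies $s_d\ne0$, and $\pi P_0(T\mid R)\le2u_2$.

On a circle with $u_2>\pi/6$, enlarge every arc to half-width $u_2$. This enlarges $T$, and the new triple is coherent by Lemma 2(iii). We may then apply (3.1) and (3.2), where the term at angle $\theta$ is at most $2u_2-\theta$. On every circle, therefore,
$$\pi P_0(T\mid R)\le 2u_2-\theta\,\mathbf 1\{2u_2>\pi/3\}+\int_{\pi/2-\theta}^{\pi/2+\theta}\mathbf 1\{2u_2>t\}\,dt.$$
Averaging over $R$ and using Lemma 4(iii) gives $\pi P_0(T)\le\pi\alpha-0.02\,\theta S_*$.

*Suppose $\theta>\pi/6$.* Now $\xi$ itself is coherent. In the $X$-view this is Lemma 2(ii). In the $Y$-view it follows from Lemma 2(i), because $s_a=1$. By (3.1) and (3.2),
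$$\pi P_0(T)\le\int_\theta^{\pi-\theta}P_0(L>t)\,dt+\int_\psi^{\pi-\psi}P_0(L'>t)\,dt,$$
where $L$ and $L'$ are among the variables of Lemma 4.

If $\theta\ge\pi/3$, the first integral is at most $0.98\,\psi S_*$. The second is at most $\int_\psi^\pi S\le\pi\alpha-\psi S_*$.

If $\pi/6<\theta<\pi/3$, the sum is at most $\int_\theta^\pi S+\int_\psi^\pi S$. This is convex in $\theta$ and symmetric about $\pi/4$, so it is at most
$$\int_{\pi/6}^\pi S+\int_{\pi/3}^\pi S\le\pi\alpha-\frac\pi6S_*\,(1.45-0.98-2\times0.06).$$

This proves (4.1) in all cases. When $ab=d=0$, either $a=d=0$ or $b=d=0$, so $P_0$ is the true conditional law in one of the views. A nonzero report implies $T$ in that view, and hence has probability at most $\alpha$.

### 4.2 Exactly One Effect Is Zero

The test of the zero effect can already spend all of $\alpha$, and the other two effects may in addition both receive wrong signs. We offset this extra error against the event that the zero effect alone is significant, on which the gate reports nothing.

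Fix a view and one of its tests $j$. Let $O_j$ be the event that $j$ alone rejects, and $W_j$ the event that exactly the other two reject. Since $P_0(T)=\alpha-P_0(O_j)+P_0(W_j)$, inequality (4.1) gives $P_0(W_j)\le P_0(O_j)$.

Both events are symmetric under $v\mapsto-v$. So if $W\subset W_j$ prescribes the two signs, then $P_0(W)\le P_0(O_j)/2$. The part of $O_j$ where $\lambda\cdot v\ge0$ carries at least half of its $P_0$-mass. Consequently, under the true conditional law,
$$\sup_W\lambda\cdot v\le\inf_{O_j}|\lambda\cdot v|\quad\Longrightarrow\quad P(W)\le P(O_j). \tag{4.2}$$

The hypothesis of (4.2) holds in each of two situations.

- **(A)** $\lambda\cdot v\le0$ on $W$.
- **(B)** $j\in\{a,c\}$ and $\lambda\cdot v$ is a positive multiple of $h-\beta r_j$. Here $\beta$ and $h_0$ are constants, $h\le-h_0$ on $W$, and $|h|\le h_0$ on $O_j$.

In (B), we have $h-\beta r_j\le|\beta|\rho_1-h_0$ on $W$, while $|h-\beta r_j|\ge|\beta|\rho_1-h_0$ on $O_j$.

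After changing the signs of $M$ and $Y$ if needed, four parameter configurations remain. Table 1 lists the applications of (4.2). In each row $s_j=0$ on $W$, and $\beta$ depends only on the parameters and the conditioning variables.

**Table 1.** Applications of (4.2).

| Row | Parameters | View | $j$ | Signs on $W$ | $\lambda\cdot v$, up to a positive factor | Reason |
|---|---|---|---|---|---|---|
| 1 | $b=0,\ d>0$ | $Y$ | $b$ | $s_c=s_d=-1$ | $r_c$ | (A) |
| 2 | $a=0,\ d>0$ | $X$ | $a$ | $s_c=s_d=-1$ | $r_c-\beta r_a$ | (B), $h_0=\rho_1$ |
| 3 | $d=0;\ a,b>0$ | $X$ | $d$ | $s_a=s_c=-1$ | $r_a$ | (A) |
| 4 | $d=0;\ a,b>0$ | $Y$, on $s_a=1$ | $d$ | $s_b=s_c=-1$ | $r_{MY}$ | (A) |
| 5 | $c=0;\ a,b>0$ | $X$ | $c$ | $s_a=-1,\ s_d=1$ | $r_a-\beta r_c$ | (B), $h_0=\rho_1$ |
| 6 | $c=0;\ a,b>0$ | $Y$, on $s_a=1$ | $c$ | $s_b=-1,\ s_d=1$ | $r_b\sqrt{1-r_c^2}-\beta r_c$ | (B), $h_0=\rho_2\sqrt{1-\rho_1^2}$ |

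Row 4 uses $r_{MY}=r_ar_c+r_b\sqrt{(1-r_a^2)(1-r_c^2)}$. Rows 5 and 6 use $d=-ab$, which gives $\lambda=a\{(1+b^2)M-bY\}$ and $\lambda=b\|Y\|(M-ax)$, respectively.

In rows 1 and 2, a sign error with $s_j\ne0$ lies outside $O_j$. By Lemma 2(i), a sign error with $s_j=0$ lies in $W$. The error probability is therefore at most $\alpha-P(O_j)+P(W)\le\alpha$.

For $j=d$ or $j=c$, let $O$ be the event that $s_j$ is the only nonzero entry of $s$. A sign error with $s_j\ne0$ has probability $\alpha-P(O)$. By Lemma 2(i), a sign error with $s_j=0$ requires both other signs to be wrong, and in particular $s_{ab}=-1$.

- If $s_a=-1$, the outcome lies in the event $W$ of row 3 or 5. Its probability is at most $P(O,\ s_a=0)$.
- If $s_a=1$, it lies in the event $W$ of row 4 or 6. This part has probability at most $P(O,\ s_a=1)$.

The three terms add to at most $\alpha$.

Finally, let $d=0$ and $a,b\to\infty$. Then $s_{ab}=1$ with probability tending to one, and the error probability tends to $P(s_d\ne0)=\alpha$. We have proved the following.

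**Theorem 1.** *Under Condition 1, the two-of-three gate satisfies*
$$\sup P(\text{the report has a sign error})=\alpha,$$
*where the supremum is over all coefficients and variances. In particular, the gate is valid.*

## 5. Total-Effect Test Is Necessary among Unadjusted Rules

The next theorem determines which other gates could be used.

**Theorem 2.** *Under Condition 1, a gate is valid if and only if no two of its members are disjoint. Hence there are exactly four maximal valid gates: require $c$, require $ab$, require $d$, or require two of the three. A gate containing $\{ab\}$ and $\{d\}$ has worst-case probability of a false verdict at least $2\alpha-\alpha^2$.*

The last statement applies to the five-type classification under complete repeal. Its worst-case error at a nominal 5% is at least 9.75%.

**Corollary 1.** *Under Condition 1, a valid gate that can return both indirect-only and direct-only verdicts requires a significant total effect for each of them. If it also never blocks competitive mediation, it is the two-of-three gate.*

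*Proof.* Such a gate contains $\{ab,c\}$ and $\{d,c\}$, so it contains neither $\{d\}$ nor $\{ab\}$. Competitive mediation can occur with $s_c=0$ (Han et al., 2023, Theorem 4). A gate that never blocks it thus contains $\{ab,d\}$, which excludes $\{c\}$. ∎

## 6. Total-Effect Test Can Be Overruled Only above a Sharp Threshold

A procedure could use more than the three test outcomes. For instance, it could accept indirect-only mediation without a total effect when the evidence for both paths is very strong.

Call a procedure *conventional* if it makes a nonzero report whenever the direct and total effects are both significant. It may otherwise be any function of the data, and may be randomized. The five-type classification is conventional under each of the three positions in Section 2.

The slack in (4.1) suggests the following *extended rule*. Report $s$ if at least two effects are significant, or if the $p$-values of the two paths satisfy
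$$p_a<\kappa_X(\arcsin|r_{MY}|)\quad\text{and}\quad p_b<\kappa_Y(\arcsin|r_{XM}|). \tag{6.1}$$
Otherwise report $0$. Each $\kappa$ can be computed as a one-dimensional integral of arc lengths.

To study power under full mediation, fix $\alpha\le.05$ and let $n\to\infty$. Take zero intercepts, $\sigma_M=\sigma_Y=1$, $\sum X_i=0$ and $\sum X_i^2=n$. Let $d=0$, and let $a_n,b_n$ be nonzero and tend to zero. Define
$$\Lambda_n=\log\min\Big\{n,\ \frac1{\max(a_n^2,b_n^2)}\Big\},\qquad \tau_n=\frac{n\min(a_n^2,b_n^2)}{\Lambda_n}.$$

**Theorem 3.** *(i) Under Condition 1, the extended rule is valid and conventional.*

*(ii) If $\limsup\tau_n<1$, every sequence of valid conventional procedures satisfies $P(\text{nonzero report and }s_c=0)\to0$, and claims an indirect effect with probability at most $\alpha+o(1)$.*

*(iii) If $\liminf\tau_n>1$, the extended rule claims an indirect effect with probability tending to $1$, and returns the indirect-only verdict with probability tending to $1-\alpha$.*

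For $a_n=b_n$ the boundary is $a_n^2\sim(\log n)/n$. The two path tests are already consistent when $a_n^2\gg1/n$, while the total-effect test needs $a_n^2\gg n^{-1/2}$. So there is a range where both paths are significant with probability tending to one, yet no valid conventional procedure has more than trivial power. Above the boundary, the loss of power caused by the total-effect test is avoidable.

## 7. Other Frameworks and an Illustration

Fixed covariates are handled by projecting them out and reducing $n$ by their number. The bound in Theorem 1 also holds for the Sobel test referred to $t_{n-3}$. The Sobel statistic is smaller in absolute value than both path $t$-statistics, so the resulting claims are a subset of those in Theorem 1.

**Theorem 4.** *Let the estimators of the indirect and direct effects be unbiased and jointly normal with known nonsingular covariance. Estimate the total effect by their sum, and use two-sided level-$\alpha$ $Z$-tests with critical value $z$.*

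*If $z^2\ge2$, which includes every $\alpha\le.157$, the two-of-three gate makes a sign error with probability at most $\alpha$. If $z^2<2\log2$, which includes every $\alpha\in[.24,1)$, it is invalid for some covariance matrix.*

This is the usual limiting model for robust and bootstrap tests at regular parameter values. The second statement shows that the two-of-three principle needs some restriction on the level.

In both survey examples of Han et al. (2023), only $ab$ is significant, so the two-of-three gate withholds a verdict. In the normal model, the slack at $\alpha=.05$ is about $0.033\,\theta$ for small $\theta$ (Section S1.7). To this approximation, their reported $p_a,p_b<.001$ would meet (6.1) once the two covariate-adjusted correlations exceed roughly $0.03$.

## 8. Conclusions and Discussions

### 8.1 Main Findings

Table 2 gives the role of the total-effect test among gates that can return all five types, under Condition 1.

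**Table 2.** Role of the total-effect test.

| Verdict | Role of the test | Source |
|---|---|---|
| Complementary | Passed automatically | Jiang et al. (2021) |
| Competitive | Can fail, and can be validly waived | Han et al. (2023); Theorem 1 |
| Indirect-only | Can fail, and is required | Han et al. (2023); Corollary 1 |
| Direct-only | Required | Corollary 1 |

### 8.2 Implications

The results support a precise form of conditional suspension. The test is waived when the data show competitive mediation, and no prior suspicion of suppression is needed. One cost is that a total effect is not reported when it alone is significant.

The necessity results have limits. An analyst who stops whenever $ab$ is not significant uses a valid gate and needs no total-effect test, but gives up the direct-only verdict. Procedures that lower the individual levels, such as that of Holm (1979), are neither gates nor conventional, so Theorems 2 and 3 do not constrain them.

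### 8.3 Future Research

Condition 1 is sufficient, and we do not claim that it is the widest possible range. For the extended rule we have bounded false verdicts but not all sign errors. Finite-sample results for bootstrap and least-absolute-deviation tests remain open.

## Supplementary Material

## S1. Technical Proofs

### S1.1 Proof of Lemma 1

For independent $Z\sim N(0,1)$ and $\chi_f$, the ratio $|Z|/\chi_f$ is strictly stochastically decreasing in $f$. Hence $k_1<k_2$, and $\rho_2$ decreases in $\nu$ as well as in $\alpha$. At $\nu=13$ and $\alpha=.05$ it equals $0.514$, so $\nu\ge14$. Therefore
$$\frac1{\nu\rho_2^2}=\frac1{t_\nu^2}+\frac1\nu\le\frac1{3.84}+\frac1{14}<\frac13.$$

For the third claim we use the classical normalizing transformation of Student's statistic (cf. Wallace, 1959). If $B\sim\mathrm{Beta}(1/2,f/2)$, then $-(f-\frac12)\log(1-B)$ has density proportional to
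$$e^{-w/2}\,\sinh^{-1/2}\{w/(2f-1)\}.$$
Since $t\coth t$ increases, this family has an increasing likelihood ratio in $f$. With $\ell_j=\log(1+k_j^2)$, comparison of quantiles gives $(\nu+\frac12)\ell_1\ge(\nu-\frac12)\ell_2$.

The function $1/(e^\ell-1)$ has derivative $-1/\{4\sinh^2(\ell/2)\}\ge-1/\ell^2$. Thus
$$k_1^{-2}-k_2^{-2}\le\frac1{\ell_1}-\frac1{\ell_2}\le\frac1{(\nu-\frac12)\ell_2}\le\frac13.$$
The last step uses $\ell_2=-\log(1-\rho_2^2)\ge3/\nu+9/(2\nu^2)$. Finally, $\rho_2^{-2}=1+k_2^{-2}\ge k_1^{-2}$. ∎

### S1.2 Proof of Lemma 2

(i) We use signed versions of the coordinates of Jiang et al. (2021):
$$r=\frac{r_a}{\sqrt{1-r_a^2}},\qquad p=\frac{r_b}{\sqrt{1-r_b^2}},\qquad q=\frac{r_c\sqrt{1+p^2}}{\sqrt{1-r_c^2}}.$$
Then $r_d/\sqrt{1-r_d^2}=(q-rp)/\sqrt{1+r^2}$. The tests of $a,b,c,d$ reject, respectively, when
$$|r|>k_1,\qquad |p|>k_2,\qquad |q|>k_1\sqrt{1+p^2},\qquad |q-rp|>k_2\sqrt{1+r^2}.$$
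Up to a change of sign of $Y$, there are three implications to check.

- If $s_{ab}=s_d=1$, then $q>rp+k_2\ge k_1(|p|+1)$, so $s_c=1$.
- If $s_c=1$ and $s_{ab}=-1$, then $q-rp>k_1\sqrt{1+k_2^2}+k_2|r|\ge k_2(1+|r|)$, because $k_1\ge\rho_2$. So $s_d=1$.
- If $s_c=1$ and $s_d=-1$, then $rp>k_1|p|+k_2|r|$, so $s_{ab}=1$.

(ii) Write $r_{MY}=\sin\theta\ge\rho_1$. Then $r_c=r_a\sin\theta+r_d\sqrt{1-r_a^2}\cos\theta$.

Suppose $s_a=s_d=1$. The function $t\sin\theta+\rho_1\sqrt{1-t^2}\cos\theta$ is concave in $t$. It is at least $\rho_1$ at $t=1$. It is also at least $\rho_1$ at $t=\rho_1$, since $\sqrt{1-\rho_1^2}\ge\cos\theta$. Hence $r_c>\rho_1$.

If $s_c=1$ and $s_a=-1$, then $r_d>\rho_1/\sqrt{1-\rho_1^2}=k_1\ge\rho_2$. If $s_c=1$ and $s_d=-1$, then $r_a>\rho_1$. The other cases follow by changing the sign of $X$.

(iii) Let $\sum w_je_j=0$ with all $w_j>0$. The triangle inequality gives $w_3\le w_1+w_2$. If $v\cdot e_1>h$ and $v\cdot e_2>h$, then $v\cdot e_3<-h(w_1+w_2)/w_3\le-h$. The other cases are symmetric. ∎

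### S1.3 Proof of Lemma 3

(i) The first claim holds because each $F$-test is exact. For the second, log-concavity of $\Phi$ gives
$$\Phi(-\mu-t)\le2\Phi(-t)\Phi(-\mu),\qquad \mu,t\ge0.$$
Average this over the denominator of a $t$-statistic, and then over the design. For a positive coefficient $j\in\{a,b,c,d\}$ we get
$$P(s_j=-1)\le\alpha\pi_j,\qquad\text{where }\pi_j=P(r_j<0)\le\tfrac12.$$
This settles $c$ and $d$.

For $ab$, take $a,b>0$ in the scaling of Section 3.3. The estimate $\hat a\sim N(a,1)$ is independent of the residual norm $V\sim\chi_{n-2}$ of $M$. Given $M$, the variable $p$ is distributed as $(bV+Z)/\chi_{n-3}$. So $\hat a$ is independent of $s_b$, and
$$P(s_a=1,\,s_b=-1)\le(1-\pi_a)\,\alpha\pi_b.$$
By Chebyshev's inequality for oppositely monotone functions of $V$,
$$P(s_a=-1,\,s_b=1)\le E\{\Phi(-a-k_1V)\Phi(bV)\}\le\alpha\pi_a(1-\pi_b).$$
The two bounds add to $\frac\alpha2\{1-(1-2\pi_a)(1-2\pi_b)\}\le\alpha/2$.

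(ii) The entries of $\eta=(ab,d,-c)$ add to zero. After changing the sign of $Y$ if needed, we have $\eta_i,\eta_j>0>\eta_l$ for some ordering of the indices. Let $\xi=(s_{ab},s_d,-s_c)$ have at least two nonzero entries and a wrong sign.

Suppose neither $\xi_i$ nor $\xi_j$ equals $-1$. Then $\xi_l=1$, and one of $\xi_i,\xi_j$ equals $1$. Coherence forces the other to be $-1$, a contradiction. The event is thus contained in $\{\xi_i=-1\}\cup\{\xi_j=-1\}$, and (i) applies.

(iii) If no effect is zero, a false verdict needs at least two nonzero entries, so (ii) applies. If exactly one entry of $\eta$ is zero, the other two have opposite signs. When the test of the zero effect does not reject, coherence prevents the other two entries of $\xi$ from being equal and nonzero. There is then no false verdict, and (i) completes the proof. ∎

### S1.4 Proof of Lemma 4

(i) Both half-widths are nondecreasing in $R$. Define $R_*$ by $k_2^2(1-R_*^2)=\rho_1^2$. Then $u_1\ge u_2$ below $R_*$, and $u_1\le u_2$ above it. Their common value $u_*$ at $R_*$ satisfies
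$$\tan^2u_*=R_*^2/\rho_1^2-1=k_1^{-2}-k_2^{-2}\le1/3.$$
So $u_*\le\pi/6$, which gives (i).

(ii) The same ordering shows that $P_0(L>t)\ge S(t)$ for $t<2u_*$, and that $P_0(L>t)\le S(t)$ for $t\ge2u_*$. The tests have level $\alpha$, so $E_0(2u_1)=E_0(2u_2)=\pi\alpha$. Both survival functions therefore integrate to $\pi\alpha$, and (ii) follows.

(iii) Put $w=\tan(t/2)$. Then $S(t)$ is proportional to $(1+\rho_2^2w^2)^{-\nu/2}$. By Lemma 1,
$$-\frac{d\log S}{d(w^2)}=\frac12\Big(\frac1{\nu\rho_2^2}+\frac{w^2}\nu\Big)^{-1}\ge\frac6{4+w^2}.$$
Let $H(t)=\{13/(12+3w^2)\}^6$, so that $H(\pi/3)=1$. The display shows that $S/H$ is nonincreasing. Hence $S\ge S_*H$ below $\pi/3$, and $S\le S_*H$ above it. Direct evaluation gives
$$H(\pi/6)>1.45,\quad H(5\pi/12)<0.7092,\quad H(7\pi/12)<0.1934,\quad H(2\pi/3)<0.0563.$$
This proves the two pointwise bounds.

Next we show that $g(t)=H(t)+H(\pi-t)$ is nonincreasing on $(0,\pi/2]$. The derivative $-H'(t)$ is proportional to $w(1+w^2)(4+w^2)^{-7}$, and $t\mapsto\pi-t$ replaces $w$ by $1/w$. With $w^2=e^{-\zeta}$, the claim becomes
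$$7\log\frac{4+e^\zeta}{4+e^{-\zeta}}\ge2\zeta,\qquad\zeta\ge0.$$
It holds because the logarithm vanishes at $0$ and has derivative $1-15/(17+8\cosh\zeta)\ge2/5$.

The average of $g$ over $[\pi/2-\gamma,\pi/2]$ is therefore largest at $\gamma=\pi/6$. There it is at most $\{g(\pi/3)+g(5\pi/12)\}/2<0.98$, which proves the integral bound. ∎

### S1.5 Proof of Theorem 2

Suppose no two members of $\mathcal G$ are disjoint. If $\mathcal G$ contains a singleton $\{j\}$, every report requires $s_j\ne0$. Otherwise every report requires two significant effects. When $ab=d=0$, a nonzero report thus has probability at most $\alpha$, by Lemma 3(i) or Theorem 1. Lemma 3(iii) covers all other parameters.

Conversely, a gate with two disjoint members contains a singleton and its complement. We treat the three possibilities in the scaling of Section 3.3. In each, $ab=d=0$, so any nonzero report is a false verdict.

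*Case 1: $\{d\},\{ab,c\}\in\mathcal G$.* Take $a=d=0$ and let $b\to\infty$ with the errors held fixed. Then $r_a$ and $r_d$ do not change, $r_b\to1$, and $r_c\to r_a$. The statistics $r_a$ and $r_d$ are independent, because $r_d$ has its null law given $(X,M)$. The lower limit of the error probability is at least
$$P(s_a\ne0\text{ or }s_d\ne0)=2\alpha-\alpha^2.$$
This also proves the last statement of the theorem.

*Case 2: $\{c\},\{ab,d\}\in\mathcal G$.* Take $b=d=0$ and let $a\to\infty$. Then $r_b$ and $r_c$ do not change, $r_a\to1$, and $r_d\to-r_b$. Since $r_b$ has its null law given $(X,Y)$, it is independent of $r_c$. The same lower bound follows.

*Case 3: $\{ab\},\{d,c\}\in\mathcal G$.* Take $b=d=0$. The pair $(p,q)$ of Section S1.2 is independent of $r$, and has a continuous positive density that does not depend on $a$. The error probability is at least
$$\alpha-\alpha P(s_a=0)+P(s_b=0,\ s_c\ne0,\ s_d\ne0).$$
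Put $q_0=1+k_2+k_1\sqrt{1+k_2^2}$. For $r\ge1/k_2$, the last event contains the rectangle
$$-k_2<p<-k_2+1/r,\qquad q_0<q<q_0+1.$$
Its conditional probability is at least a positive constant times $1/r$. Since $r=(a+Z)/\chi_{n-2}$, the last term is at least a positive constant times $1/a$ for large $a$. Meanwhile $P(s_a=0)\le P(|Z|+k_1\chi_{n-2}\ge a)=o(1/a)$. The error probability therefore exceeds $\alpha$ for large $a$. ∎

### S1.6 Proof of Theorem 3

(i) The rule is conventional by construction. By Lemma 3(iii), we need only consider $ab=d=0$. If $a=d=0$, use the $X$-view, in which $p_a$ is uniform. A nonzero report implies $T$ or $p_a<\kappa_X(\theta)$. Since $\kappa_X\ge0$ by (4.1), its conditional probability is at most $(\alpha-\kappa_X)+\kappa_X=\alpha$. If $b=d=0$, use the $Y$-view in the same way.

(ii) Let $P_n$ be the true law. Let $Q_n$ be obtained from it by setting the path of smaller absolute value to zero. Let $E_n$ be the event that the report is nonzero and $s_cs_d=0$. Under $Q_n$ every nonzero report is a false verdict. Since the procedure is valid and conventional,
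$$Q_n(E_n)\le\alpha-Q_n(s_cs_d\ne0)=Q_n(s_c\ne0,\ s_d=0).$$
Use the view in which $\lambda=0$. The axes of $c$ and $d$ make the angle $\theta$, so comparing their arcs gives
$$\pi\,Q_n(s_c\ne0,\ s_d=0)\le E_{Q_n}\{\theta+2(u_1-u_2)_+\}.$$

If $u_1>u_2$, then $R>\rho_1$, and so $\cos u_2\le(k_2/k_1)\cos u_1$. Also $\cos u_1\le\cos u_2\cos(u_1-u_2)$. Hence, by Lemma 1,
$$\sin^2(u_1-u_2)\le1-k_1^2/k_2^2\le k_1^2/3=O(1/n).$$

Next, $\theta\le\tan\theta$, and $\tan\theta$ is distributed as $|\mu+Z|/\chi_{n-2}$. Here $\mu=\sqrt n\,a_n$ in the $Y$-view, and $\mu=b_n\chi_{n-1}$ in the $X$-view, with all variables independent. Therefore
$$Q_n(E_n)=O\big(\max(|a_n|,|b_n|)+n^{-1/2}\big)=O(e^{-\Lambda_n/2}).$$

Under $P_n$, the log-likelihood ratio of $P_n$ to $Q_n$ is $\delta_nZ+\delta_n^2/2$. Here $\delta_n^2=na_n^2$ if $a$ was set to zero, and $\delta_n^2=b_n^2\sum M_i^2$ otherwise. In both cases $\delta_n^2=\tau_n\Lambda_n\{1+o_p(1)\}$. Since $\Lambda_n\to\infty$, there is an $\epsilon>0$ such that the log-likelihood ratio is at most $(1-\epsilon)\Lambda_n/2$ with probability tending to one. Thus
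$$P_n(E_n)\le e^{(1-\epsilon)\Lambda_n/2}Q_n(E_n)+o(1)\to0.$$
A nonzero report outside $E_n$ requires $s_c\ne0$ and $s_d\ne0$. As $P_n(s_d\ne0)=\alpha$, both claims follow.

(iii) Let $A_n=\max(a_n^2,b_n^2)$ and $B_n=\min(a_n^2,b_n^2)$. The hypothesis gives $nB_n\to\infty$, so eventually $\Lambda_n=\log(1/A_n)$. For some $\epsilon>0$ and all large $n$,
$$nB_n\ge(1+\epsilon)\log(1/A_n),\qquad nA_n\ge nB_n\{1+\log(A_n/B_n)\}\ge(1+\epsilon)\log(1/B_n).$$
Hence $nb_n^2\ge(1+\epsilon)\log a_n^{-2}$ and $na_n^2\ge(1+\epsilon)\log b_n^{-2}$.

Because $nB_n\to\infty$ and $A_n\to0$, the ratios $r_a/a_n$, $r_b/b_n$ and $r_{MY}/b_n$ tend to $1$ in probability. A $\mathrm{Beta}(1/2,f/2)$ variable is stochastically smaller than a $\mathrm{Beta}(1,f/2)$ variable. So $p_b\le(1-r_b^2)^{\nu/2}$, and
$$-2\log p_b\ge nb_n^2\{1+o_p(1)\}.$$
The constant $S_*=(1+4k_2^2/3)^{-\nu/2}$ has a positive limit, so (4.1) gives
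$$-2\log\kappa_Y(\arcsin|r_a|)\le\log a_n^{-2}+O_p(1).$$
The second inequality of (6.1) thus holds with probability tending to one. The first follows in the same way. Since $\kappa_X,\kappa_Y\le\alpha$, they imply $s_{ab}\ne0$. Finally, $P_n(s_d=0)=1-\alpha$. ∎

### S1.7 Proof of Theorem 4

After whitening, the statistics for the indirect effect, the direct effect and minus the total effect are $v\cdot e_j$. Here $v\sim N(\mu,I_2)$, and the unit vectors $e_j$ satisfy the hypothesis of Lemma 2(iii).

*All effects zero.* Let $S_\infty(t)=\exp\{-\frac12z^2\sec^2(t/2)\}$, and define the signed integral
$$K(\gamma)=\frac1\pi\int_\gamma^{\pi-\gamma}S_\infty(t)\,dt.$$
Then $K(0)=\alpha$, $K(\pi/2)=0$ and $K(\pi-\gamma)=-K(\gamma)$. By (3.1) and the equality case of (3.2), a nonzero report has probability $\sum_jK(\gamma_j)$. The $\gamma_j$ are the supplements of the angles between the $e_j$, and they add to $\pi$.

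With $w=\tan(t/2)$, the derivative $-S_\infty'(t)$ is proportional to $w(1+w^2)e^{-z^2w^2/2}$. As in Section S1.4, $S_\infty(t)+S_\infty(\pi-t)$ is nonincreasing on $(0,\pi/2]$ if $z^2\sinh\zeta\ge2\zeta$ for all $\zeta\ge0$. So $K$ is convex on $[0,\pi/2]$ when $z^2\ge2$.

If all $\gamma_j\le\pi/2$, convexity gives $\sum_jK(\gamma_j)\le\alpha\sum_j(1-2\gamma_j/\pi)=\alpha$. If $\gamma_3>\pi/2$, it gives
$$\sum_jK(\gamma_j)=K(\gamma_1)+K(\gamma_2)-K(\gamma_1+\gamma_2)\le K(0)=\alpha.$$

*Exactly one effect zero.* Say $\mu\cdot e_j=0$ and $\mu\ne0$. Let $W$ be the event that test $j$ does not reject and the other two reject with wrong signs. Choose $e=\pm e_i$, with $i\ne j$, so that $e\cdot\mu>0$. Then $e=\beta_1\mu+\beta_2e_j$ with $\beta_1>0$ and $|\beta_2|<1$.

On $W$ we have $v\cdot e<-z$ and $|v\cdot e_j|\le z$, so $\mu\cdot v<0$. The argument for (4.2) applies with $\lambda=\mu$. The error probability is at most $\alpha-P(O_j)+P(W)\le\alpha$.

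*No effect zero.* The proof of Lemma 3(ii) applies unchanged.

*Large levels.* Independent estimators give the angles $\theta$, $\pi/2-\theta$ and $\pi/2$, where $\theta$ is set by their variance ratio. As $\theta\to0$,
$$\alpha-K(\theta)-K(\pi/2-\theta)=\frac\theta\pi\big(e^{-z^2/2}-2e^{-z^2}\big)+o(\theta).$$
The coefficient of $\theta$ is negative when $z^2<2\log2$, which proves invalidity. At $\alpha=.05$ it is about $0.033$. ∎
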